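# Piecewise affine identification with a growing number of hinges: a rate–distortion limit

Claude

*Autonomous unpublished manuscript*

***Abstract*— Prediction error minimization over a fixed compact class of hinging hyperplanes models is known to be asymptotically optimal. We study what happens when the number $p$ of hinges grows with the number $t$ of data. The data come from a stationary, beta-mixing hinging hyperplanes system with $d\ge2$ regressors, driven by i.i.d. input and noise of finite variance and finite Fisher information. The model parameters range over a box of polynomial size.**

**Let $p\ln t/t\to\kappa\in(0,\infty)$ and $R=(d-1)\kappa/3$. For Gaussian noise of variance $\sigma^2$, the least empirical cost among models whose generalization error is below a slowly diverging bound converges in probability to Shannon's distortion–rate function $\sigma^2\exp(-2R)$. If in addition the regressors are past inputs only, every model that fits this well has asymptotic generalization error at least $\sigma^2(2-\exp(-2R))$, and this value is attained. For Gaussian and non-Gaussian noise alike, the identified predictor is consistent in measure when $\kappa=0$ and inconsistent when $0<\kappa<\infty$.**

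## I. INTRODUCTION

Prediction Error Minimization (PEM) judges a model by how well its predictor reproduces the recorded output. If $\hat y_k(\theta)$ is the one-step prediction of the model with parameter $\theta$, one selects a minimizer $\hat\theta_t$ of the *empirical cost*

$$J_t(\theta)=\frac1t\sum_{k=1}^t(y_k-\hat y_k(\theta))^2.$$

The aim is a small *generalization error*

$$\bar J(\theta)=E[(y_k-\hat y_k(\theta))^2].$$

The method is asymptotically optimal if $\bar J(\hat\theta_t)$ approaches $\inf\bar J$.

Prandini [1] proved asymptotic optimality for piecewise affine ARX models in hinging hyperplanes form [2]. She assumed bounded, geometrically beta-mixing data, a compact parameter set, and a fixed number $p$ of hinges. Her proof bounds the Pollard dimension by a quantity of order $p^2$, and she proposed the resulting estimates as a basis for finite-sample analysis. Since hinge models owe their approximation power to large $p$, it is natural to ask how fast $p$ may grow, and what replaces asymptotic optimality at the critical rate.

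Under the assumptions of Section II, the critical rate is $t/\ln t$. At that rate the number of parameters is still negligible compared with $t$, yet a fixed fraction of the noise is fitted. For Gaussian noise and models of subpolynomial generalization error, we find this fraction exactly. With $d$ regressors, these models compress the noise as well as an optimal source code in which *every three hinges carry $(d-1)\ln t$ nats*.

Earlier results give orders of magnitude. For fixed $d$, the Pollard dimension is $O(p\ln p)$ [3]. Together with the theory in [4], this gives consistency of truncated least squares for independent data when $p\ln t=o(t)$. The bound for unions of half-spaces in [5] shows that the order $p\ln p$ is attained for $d\ge4$, on specially placed points. The covering bounds in [6]–[8] depend on the size of the weights or on a Lipschitz constant. Fukumizu [9] showed that a fixed number of redundant hidden units can already produce a log-likelihood ratio of order at least $\ln t$. To our knowledge, neither the limiting cost at the critical rate nor the sharp entropy constant $(d-1)/3$ behind it has been determined before.

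The closest exact result is in source coding. Venkataramanan, Sarkar and Tatikonda [10] reach $\sigma^2\exp(-2R)$ by successive approximation with order $t/\ln t$ columns of an independent Gaussian matrix. We borrow their successive approximation scheme. Here, however, the columns are strongly dependent and are functions of the very noise to be fitted. We also use thin slabs as in [11], exponential weights in the spirit of the likelihood encoder [12], Maurey's sampling argument [13], and test functions of ridgelet type [14]. Our estimate (9) is a mean-square counterpart of the observation in [8] that distinct kinks cannot cancel.

Section II specifies the models and the data. Section III states and proves the results, and Section IV records what remains open.

## II. MATHEMATICAL FRAMEWORK

Let $x_k=[y_{k-1},\dots,y_{k-n},u_{k-1},\dots,u_{k-m}]^T$ be the regression vector, of fixed dimension $d=n+m\ge2$. The candidate predictors are $\hat y_k(\theta)=f_\theta(x_k)$, where

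$$f_\theta(x)=\gamma_0+\alpha_0x+\sum_{i=1}^p\eta_i|\gamma_i+\alpha_ix|.\tag{1}$$

We let $p=p_t$. The parameter set $\Theta_t$ is the box in which every entry of $\theta$ has modulus at most $t^A$, for a fixed $A\ge5$. We write $\hat\theta_t$ for any measurable minimizer of $J_t$ over $\Theta_t$, and set $\mathcal F_k=\sigma(u_j,y_j:j\le k)$.

*Assumption 1:* The process $\{(u_k,y_k)\}$ is strictly stationary with finite second moments, and

$$y_k=f^\circ(x_k)+e_k,$$

where $f^\circ$ has the form (1) with $p^\circ$ hinges. The variables $u_k$, $e_k$ and the past $\mathcal F_{k-1}$ are mutually independent. The noise has mean zero and variance $\sigma^2$. Input and noise have densities $q_u,q_e$ of finite Fisher information, that is, $\sqrt{q_u},\sqrt{q_e}\in H^1(\mathbb R)$. □

*Assumption 2:* The beta-mixing coefficients $\beta_j$ of $\{(y_k,x_k)\}$ tend to zero. □

*Remark 1:* Stable linear ARX systems with Gaussian input and noise satisfy both assumptions. So does any system in which $f^\circ$ depends only on past inputs and $q_u(z)=q_e(z)=\cos^2(\pi z/2)$ on $[-1,1]$. The latter systems also satisfy the assumptions on the data made in [1]. □

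Let $P$ be the law of $x_k$. We denote the norm of $L^2(P)$ by $\|\cdot\|_P$, and the root mean square over $k=1,\dots,t$ by $\|\cdot\|_t$. With $\Delta_\theta=f_\theta-f^\circ$,

$$J_t(\theta)=\|e-\Delta_\theta\|_t^2,\qquad \bar J(\theta)=\sigma^2+\|\Delta_\theta\|_P^2.$$

The densities $q_u,q_e$ are bounded and continuous. Since the variance is finite, so is the entropy $H=-E\ln q_e(e_k)$. The *entropy power* $\underline\sigma^2=\exp(2H-1)/(2\pi)$ equals $\sigma^2$ for Gaussian noise.

Throughout, "w.h.p." means with probability tending to one, and $o_P(1)$ denotes a term tending to zero in probability. Constants $C$ may depend on any quantity held fixed, but not on $t$ or $p$.

## III. LIMITS OF ASYMPTOTIC OPTIMALITY

Assumptions 1 and 2 are in force, and

$$p_t\ge p^\circ,\qquad \frac{p_t\ln t}{t}\to\kappa\in[0,\infty),\qquad R:=\frac{(d-1)\kappa}{3}.$$

*Theorem 1:* Let $\kappa>0$, and let $B_t\to\infty$ with $B_t=t^{o(1)}$. Then

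$$\underline\sigma^2\exp(-2R)-o_P(1)\le\min_{\theta\in\Theta_t:\ \bar J(\theta)\le B_t}J_t(\theta)\le\sigma^2\exp(-2R)+o_P(1).$$

For Gaussian noise, this minimum therefore converges in probability to $\sigma^2\exp(-2R)$.

The next two results require no bound on $\bar J$.

*Theorem 2:* Let $\kappa>0$, let the noise be Gaussian, and let $n=0$. Every random sequence $\theta_t\in\Theta_t$ with $J_t(\theta_t)\le\sigma^2\exp(-2R)+o_P(1)$, and in particular $\hat\theta_t$, satisfies

$$\bar J(\theta_t)\ge\sigma^2\big(2-\exp(-2R)\big)-o_P(1).$$

For some such sequence, $\bar J(\theta_t)$ converges in probability to this bound.

*Theorem 3:* If $\kappa=0$, then $P(|\Delta_{\hat\theta_t}|>c)\to0$ in probability for every $c>0$. If $\kappa>0$, there is $c>0$ such that w.h.p. $P(|\Delta_{\hat\theta_t}|>c)\ge c$, and hence $\bar J(\hat\theta_t)\ge\sigma^2+c^3$.

*Remark 2:* For small $R$, the two costs in Theorem 2 are approximately $\sigma^2(1-2R)$ and $\sigma^2(1+2R)$. These are Akaike's formulas [15] with $\frac23(d-1)p\ln t$ in place of the number of parameters. The case $\kappa=0$ of Theorem 3 follows by standard arguments and is included to locate the threshold. □

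We first collect some properties of the data.

*Lemma 1:*

(i) For Borel sets $E$, $\Pr(x_k\in E\mid\mathcal F_{k-d-1})\le C\operatorname{vol}(E)$. The law $P$ has a bounded, lower semicontinuous density. The first entry of $x_k$ has a bounded conditional density given $\mathcal F_{k-2}$ and the other entries.

(ii) Suppose that $A_k\in\mathcal F_{k+d}$ and $\Pr(A_k\mid\mathcal F_{k-d-1})\le a$. Then at least $N$ of $A_1,\dots,A_t$ occur with probability at most $C(Cta/N)^{N/(2d+1)}$. Consequently, for all $C_1,\eta>0$ there is $a_0>0$ with the following property. Among any $\exp(C_1t)$ deterministic sets of volume at most $a_0$, w.h.p. none contains more than $\eta t$ of $x_1,\dots,x_t$.

(iii) Add to $u_j,y_j$, $1\le j\le t$, perturbations that are independent of the data and bounded by $\delta=o(t^{-1/2})$. Then the law of $(u_j,y_j)_{1-d\le j\le t}$ changes by $o(1)$ in total variation.

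*Proof.* (i) Given $\mathcal F_{k-d-1}$, the next $d$ input-output pairs have density $\prod_jq_u(u_j)q_e(y_j-f^\circ(x_j))$. Bound the factors belonging to entries of $x_k$ by a constant, and integrate out the other variables from the latest to the earliest. Lower semicontinuity follows from Fatou's lemma. The last assertion holds because the first entry contains the fresh term $e_{k-1}$, or equals $u_{k-1}$ if $n=0$.

(ii) Within one residue class modulo $2d+1$, any $j$ given events all occur with probability at most $a^j$. Some class must contain $j=\lceil N/(2d+1)\rceil$ occurrences, and $\binom tj\le(3t/j)^j$. The consequence follows from (i) and a union bound.

(iii) Condition on the perturbations. Since $f^\circ$ is Lipschitz, each transition density is translated by $O(\delta)$. Its square root lies in $H^1$, so its Hellinger affinity with the translate is at least $1-C\delta^2$. The two joint laws thus have affinity at least $(1-C\delta^2)^t\to1$. □

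We also use the following elementary fact. Every subset of $\Theta_t$ contains a *net* of at most $\exp(C(p+1)\ln t)$ parameters that approximates each of its predictors within $1/t$ on $\{|x|\le t\}$. This holds because the size of the box and the Lipschitz constant of $\theta\mapsto f_\theta(x)$ are polynomial in $t$.

### A. Fitting the noise

The tent $\Lambda(z)=(1-|z|)_+=\frac12(|z+1|-2|z|+|z-1|)$ costs three hinges. We fit the noise by thin tents in finitely many stages. Before each stage we perturb the data slightly. By Lemma 1(iii), this barely changes their law, but it supplies randomness independent of the current residuals.

Write $x=(x^1,x')$. Let $\mathbb H$ be the set of affine functions

$$h(x)=x^1+a\cdot x'-b,\qquad a\in[0,1]^{d-1},\quad|b|\le2d\ln t.$$

A *scale* is a sequence $K=K(t)$ with $\ln t=K^{o(1)}$ and $K=t^{o(1)}$. Put

$$w=K/t,\qquad\delta=K^3/t,\qquad\Gamma=(\ln t)^{d+1}.$$

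Consider points $z_k$ with $|z_k|\le\ln t$, indexed by $I\subset\{d+1,\dots,t\}$. Let $I_h=\{k\in I:|h(z_k)|\le2d\delta\}$. A *link* between $h$ and $h'$ is a pair $(k,l)\in I_h\times I_{h'}$ with $|k-l|<d$. The points are *spread* if, for all $h,h'\in\mathbb H$:

- (S1) at most $\Gamma$ points satisfy $|h(z_k)|\le1/t$;
- (S2) at most $\Gamma$ links have $k\ne l$;
- (S3) $|I_h\cap I_{h'}|\le\Gamma$ whenever the slopes satisfy $|a-a'|\ge t\delta^2$.

*Lemma 2:* At any given scale, the regressors with $d<k\le t$ and $|x_k|\le\ln t$ are w.h.p. spread.

*Proof.* Fix $h,h'$, double the slab widths, and halve the threshold in (S3). By Lemma 1(i), an index contributes to the three counts with conditional probability at most $C/t$, $C\delta^2$ and $C(\ln t)^{d-2}\delta^2/|a-a'|$, respectively. Here a link is charged to its smaller index, which carries at most $2d$ links.

All three probabilities are at most $C(\ln t)^{d-2}/t$. By Lemma 1(ii), a count exceeds $\Gamma$ with probability at most $C\exp(-\Gamma/C)$. A union bound over a grid of mesh $t^{-2}$ in $\mathbb H^2$ completes the proof. □

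Let $\xi_k$ be the regression vector formed from two independent i.i.d. sequences that are uniform on $[-1,1]$. If $|k-l|\ge d$, then $\xi_k$ and $\xi_l$ share no variable.

*Lemma 3:* Fix $0<\ell<d-1$ and $c>0$, and let $L=\lfloor ct/\ln t\rfloor$. Let $(z_k)_{k\in I}$ be deterministic spread points, and let $r_k$ be numbers with $|r_k|\le\ln t$. Put $s=t^{-1}\sum_Ir_k^2$ and $X_k=z_k+\delta\xi_k$.

Then, w.h.p. over $\xi$, there is a random linear combination $F$ of $L$ tents $\Lambda(h/w)$, $h\in\mathbb H$, with coefficients of modulus at most $K^{-1/2+o(1)}$. Given $\xi$, its mean $\bar F$ and pointwise variance $v$ satisfy

$$\frac1t\sum_I(\bar F(X_k)-r_k)^2=o(1),\qquad\|\bar F\|_P=o(1),\tag{2}$$

$$\max\Big\{\frac1t\sum_Iv(X_k),\ \int v\,dP\Big\}\le\frac{s}{2c\ell}+o(1).\tag{3}$$

All estimates are uniform in the $z_k$ and $r_k$.

*Proof. Step 1: weights.* Put $g_h=\Lambda(h/w)$ and $d\mu=\frac3{2w}\,da\,db$. Then $\mu(\mathbb H)=6dt\ln t/K$. Also $\int g_h(x)^2d\mu\le1$, with equality at $x=X_k$.

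The variable $g_h(X_k)$ vanishes unless $k\in I_h$, and is nonzero with probability at most $w/\delta=K^{-2}$. By (S1), $|I_h|\le K^{3+o(1)}$. Hence

$$s_h^2:=\frac K{\ln^2t}+\sum_Ir_k^2\,Eg_h(X_k)^2=K^{1+o(1)},\qquad\int s_h^2\,d\mu=ts+\frac{6dt}{\ln t}.$$

Let $\lambda=\sqrt{2\ell\ln t}$ and $\lambda_h=\lambda/s_h=K^{-1/2+o(1)}$. Let $I_h^\circ$ consist of the indices of $I_h$ at distance at least $d$ from all its other indices. By (S2), $|I_h\setminus I_h^\circ|\le\Gamma$. For $k\in I_h^\circ$, define

$$\omega^\pm_{h,k}=\frac{\exp(\pm\lambda_hr_kg_h(X_k))}{E\exp(\pm\lambda_hr_kg_h(X_k))}=1\pm\lambda_hr_kg_h(X_k)+O(K^{-1+o(1)}).\tag{4}$$

For other $k$, set $\omega^\pm_{h,k}=1$. For fixed $h$ and sign, these factors are independent, have mean one, and satisfy $E|\omega^\pm_{h,k}-1|\le K^{-2}$. Fix $\ell'\in(\ell,d-1)$ and put

$$W_h^\pm=\prod_k\omega^\pm_{h,k},\qquad\tilde W_h^\pm=W_h^\pm\mathbf 1\{W_h^\pm\le t^{\ell'}\}.$$

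*Step 2: a law of large numbers over $\mathbb H$.* Fix a sign and omit it. Let $\varphi\ge0$ satisfy $\frac3{2w}\int\varphi(a,b)\,db\le N$ for every $a$. We claim that, for deterministic $\varphi$,

$$E\Big(\int\varphi\,(\tilde W_h-1)\,d\mu\Big)^2\le N^2K^{-2+o(1)}.\tag{5}$$

If instead $\varphi$ depends on $\xi_k$ and vanishes unless $k\in I_h$, we claim that

$$E\Big(\int\varphi\,(\tilde W_h-\omega_{h,k})\,d\mu\Big)^2\le N^2K^{-2+o(1)}.\tag{6}$$

We prove (6). The proof of (5) is the same, with $1$ in place of $\omega_{h,k}$.

For the $h$ with $k\in I_h$, the family $U_h=W_h/\omega_{h,k}$ is independent of $\xi_k$. Let $\psi$ be the logarithmic moment generating function of $\pm\sum_{l\in I_h^\circ\setminus\{k\}}r_lg_h(X_l)$. On $[0,2\lambda_h]$, tilting changes the law of each summand by a factor $1+o(1)$, so $\psi''\le(1+o(1))s_h^2$. For $0<\gamma\le1$, it follows that

$$\ln EU_h^{1+\gamma}=\psi((1+\gamma)\lambda_h)-(1+\gamma)\psi(\lambda_h)\le(1+o(1))\gamma(1+\gamma)\ell\ln t.$$

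Choose $\gamma$ with $(1+\gamma)\ell<\ell'$. Since $\omega_{h,k}\le2$, Markov's inequality gives $E(W_h-\tilde W_h\mid\xi_k)\le t^{-c_0}$ for some $c_0>0$.

Suppose that $|a-a'|\ge t\delta^2$. Then there are at most $2\Gamma$ links between $h$ and $h'$. A factor of $U_hU_{h'}$ that belongs to no link is independent of all the others and has mean one. At most $4\Gamma$ factors remain, each equal to $1+O(K^{-1/2+o(1)})$. Their product differs from one by at most $2\sum|\omega-1|$. Thus $EU_hU_{h'}\le1+8\Gamma K^{-2}$, and

$$E\big[(\tilde W_h-\omega_{h,k})(\tilde W_{h'}-\omega_{h',k})\mid\xi_k\big]\le K^{-2+o(1)}.$$

For the other pairs, this expectation is at most $Ct^{\ell'}$. Their total weight is at most $N^2(2t\delta^2)^{d-1}=N^2t^{-(d-1)+o(1)}$. Since $\ell'<d-1$, (6) follows.

*Step 3: sampling.* Let $Z=\frac12\int s_h^2(\tilde W_h^++\tilde W_h^-)\,d\mu$. By (5), w.h.p. $Z>0$ and $Z/t=s+o(1)$. Draw $L$ independent pairs $(h_i,\epsilon_i)\in\mathbb H\times\{\pm1\}$ with density $s_h^2\tilde W_h^\epsilon/(2Z)$, and set

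$$F=\frac Z{L\lambda}\sum_{i=1}^L\frac{\epsilon_i}{s_{h_i}}\,g_{h_i}.$$

The coefficients have the stated size, and

$$\bar F=\int\frac{g_h}{2\lambda_h}(\tilde W_h^+-\tilde W_h^-)\,d\mu,\qquad v\le\frac Z{L\lambda^2}\int g_h^2\,\frac{\tilde W_h^++\tilde W_h^-}2\,d\mu.$$

Apply (5) with $N=K^{1/2+o(1)}$. This gives $E\bar F(x)^2\le K^{-1+o(1)}$ for every fixed $x$. By (4) and (6), $\bar F(X_k)$ equals $r_k(1-b_k)$ up to an error of mean square $K^{-1+o(1)}$, where

$$b_k=\int_{\{h:\,k\in I_h\setminus I_h^\circ\}}g_h(X_k)^2\,d\mu\in[0,1].$$

Since $\sum_kb_k\le\Gamma\mu(\mathbb H)=tK^{-1+o(1)}$, Markov's inequality yields (2).

Next apply (4)–(6) with $N=1$. At a fixed $x$ or at $X_k$, the integral in the bound for $v$ is at most one plus an error of root mean square $K^{-1+o(1)}$. Since $Z/(L\lambda^2)=s/(2c\ell)+o(1)$, we obtain (3). □

*Proposition 1:* If $\kappa>0$, then for every $\nu>0$,

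$$\min_{\theta\in\Theta_t}\big\{J_t(\theta)+\nu\big(J_t(\theta)+\bar J(\theta)-2\sigma^2\big)\big\}\le\sigma^2\exp(-2R)+o_P(1).$$

*Proof.* Fix $0<\ell<d-1$, $0<\kappa'<\kappa$ and a number $S$ of stages. Put $c=\kappa'/(3S)$ and $\rho=2c\ell$. Stage $j$ uses the scale $K_j=\exp((\ln t)^{1/(j+1)})$, with corresponding $w_j,\delta_j$. Note that $K_{j+1}=K_j^{o(1)}$.

At stage $j$, add independent variables, uniform on $[-\delta_j,\delta_j]$, to the inputs and outputs at times $1,\dots,t$. Call the resulting regressors $x_k^{(j)}$, with $x_k^{(0)}=x_k$. By Lemma 1(iii), the conclusion of Lemma 2 holds for each of these sequences, and it suffices to prove the proposition for the final perturbed data.

Start with $G=0$, $r_k=e_k$ and $I=\{d+1,\dots,t\}$. At stage $j$, first delete from $I$ the indices with $|x_k^{(j-1)}|>\ln t$ or $|r_k|>\ln t$. Then apply Lemma 3, conditionally on everything so far, with $z_k=x_k^{(j-1)}$ and $X_k=x_k^{(j)}$. Update

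$$G\leftarrow G+\frac\rho{1+\rho}F,\qquad r_k\leftarrow r_k-\frac\rho{1+\rho}F(x_k^{(j)}).$$

Let $s=t^{-1}\sum_Ir_k^2$ and $b=\|G\|_P^2$. As long as these are bounded, (2) and (3) show that their new values, averaged over $F$, are at most

$$\frac s{1+\rho}+o(1)\qquad\text{and}\qquad b+\frac{\rho s}{(1+\rho)^2}+o(1).$$

The sum of these two bounds is at most $s+b+o(1)$. We can therefore choose a realization of $F$ for which the potential $(1+\rho)^{j-S}s+\nu(s+b)$, evaluated after stage $j$, exceeds its previous value by at most $o(1)$. This also keeps $s$ and $b$ bounded. After the last stage, w.h.p.,

$$s+\nu(s+b-\sigma^2)\le\sigma^2(1+\rho)^{-S}+o(1).\tag{7}$$

The second moment bounds show that only $O_P(t/\ln^2t)$ indices have been deleted.

We must now evaluate $G$ on the final data. The perturbations after stage $j$ move each point by at most $w_jK_j^{-1+o(1)}$. By (S1), they change a tent of stage $j$ at no more than $K_j^{1+o(1)}$ surviving points, each time by at most $K_j^{-1+o(1)}$. After multiplying by the coefficients and summing over tents and points, the total change is at most $tK_j^{-1/2+o(1)}$.

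Delete the $o(t/\ln^2t)$ indices where the accumulated change exceeds $1/\ln t$. The perturbations change $y_k-f^\circ(x_k)$ by $O(\delta_1)$. At every surviving index, the prediction error of $f^\circ+G$ is thus $r_k+o(1)$.

Finally, w.h.p. all prediction errors and regressors are $o(t)$. By Lemma 1(i) and (iii), the first entries of the regressors are w.h.p. $t^{-3}$-separated. Cancel the error at each index outside $I$ by a multiple of $\Lambda(t^4(x^1-x_k^1))$. These corrections have disjoint supports and total squared $P$-norm $O(1/t)$.

The resulting model has $p^\circ+3SL+O_P(t/\ln^2t)$ hinges, which is w.h.p. at most $p_t$. Its parameters are bounded by $t^5$. Its costs are $J_t=s+o(1)$ and $\bar J=\sigma^2+b+o(1)$. Use (7), and let $S\to\infty$, $\ell\to d-1$ and $\kappa'\to\kappa$. □

### B. Counting the models

We next show that, under a mean-square bound, no arrangement of hinges is more efficient than tents. An isolated hinge, or an isolated pair, need not be located precisely. Precision is needed only where at least three hinges gather.

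*Proposition 2:* Let $Q$ be a fixed finite union of closed balls, and let $Q^*$ be the union of the concentric balls of twice the radii. Let $\mathcal H$ be a family of functions (1) with parameters bounded by a fixed power of $p$ and with $\|f\|_{L^2(Q^*)}\le B$, where $1\le B=p^{o(1)}$.

For each $0<\epsilon<1/5$ and all large $p$, there is a family $\mathcal G$ with

$$\ln|\mathcal G|\le\Big(\frac{d-1}3+7d\epsilon\Big)p\ln p$$

such that every $f\in\mathcal H$ is within $1/\ln p$ of some $g\in\mathcal G$ on $Q$, outside a set of volume $O(1/\ln^2p)$.

*Proof.* Fix a ball $\mathbb B\supset Q^*$. On $\mathbb B$, write $f$ as an affine function plus $\sum_is_i|h_i|$. Here the $h_i$ are affine with unit gradient, their zero sets are distinct hyperplanes meeting $\mathbb B$, and $|s_i|\le p^C$.

Give such hyperplanes the distance $\min_\pm\sup_{\mathbb B}|h\pm h'|$. They form a $d$-dimensional family: a $\rho$-separated set has at most $C(r/\rho)^d$ elements in a ball of radius $r\ge\rho$.

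Put $N=p^\epsilon$ and $\rho_j=p^{-1/d}N^{-j}$, and fix maximal $\rho_j$-separated sets $\mathcal M_j$. Let $j^*$ be the least $j$ with $\rho_j\le1/(pN)$. Then $j^*=O(1)$ and $N^{j^*}\le p^{1-1/d}N^2$.

*Step 1: groups.* Let $r_i$ be the smaller of $\rho_0$ and the distance from $h_i$ to its second nearest neighbour. Then $|r_i-r_l|\le\operatorname{dist}(h_i,h_l)$. Pair $h_i$ with $h_l$ if their distance is at most $N^{-2}\max(r_i,r_l)$. This distance is then at most $2N^{-2}\min(r_i,r_l)$, so the pairs are disjoint.

A *group* $\alpha$ is a pair or an unpaired hyperplane. Choose a leader $h_\alpha=h_i$ in it. Set $\tau_\alpha=r_i/N$ for a pair, and $\tau_\alpha=r_i/N^3$ otherwise. Then

$$\operatorname{dist}(h_\alpha,h_l)\le2\tau_\alpha/N\quad(l\in\alpha),\qquad\operatorname{dist}(h_\alpha,h_l)\ge N\tau_\alpha\quad(l\notin\alpha).\tag{8}$$

Let $j\le j^*$ be the largest index with $r_i\le\rho_j$. Round $h_\alpha$ to a nearest $\tilde h_\alpha\in\mathcal M_{j+5}$.

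Call the group *sparse* if $j<j^*$. In that case $\tau_\alpha\ge\rho_{j+4}\ge p^{-2}$, and the rounding error is at most $\tau_\alpha/N$. Otherwise all members of the group lie within $\rho_{j^*}$ of $\tilde h_\alpha$.

*Step 2: counting the rounded leaders.* For $1\le j\le j^*$, take a maximal subset of $\{h_i:r_i\le\rho_j\}$ with mutual distances exceeding $2\rho_j$. The closed $\rho_j$-balls around its elements are disjoint, and each contains at least three of the hyperplanes. The subset therefore has at most $p/3$ elements. Round it to a set $\mathcal T_j\subset\mathcal M_j$. Also put $\mathcal T_0=\mathcal M_0$, which has $O(p)$ elements.

Each $h_i$ with $r_i\le\rho_j$ lies within $3\rho_j$ of $\mathcal T_j$. Given $\mathcal T_j$, the set $\mathcal T_{j+1}$ is thus chosen from $CpN^d$ candidates, in at most $(CN^d)^{p/3}$ ways. Given all the $\mathcal T_j$, the set $\mathcal R=\{\tilde h_\alpha\}$ is chosen from $CpN^{5d}$ candidates, in at most $(CN^{5d})^p$ ways. For large $p$, the number of possible sets $\mathcal R$ is at most

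$$(CN^d)^{j^*p/3}(CN^{5d})^p\le\exp\Big[\Big(\frac{d-1}3+6d\epsilon\Big)p\ln p\Big].$$

*Step 3: rounding errors.* Orient the members of each group and $\tilde h_\alpha$ consistently with $h_\alpha$. Define

$$f_\alpha=\sum_{i\in\alpha}s_i|h_i|,\qquad D_\alpha=f_\alpha-\operatorname{sign}(\tilde h_\alpha)\sum_{i\in\alpha}s_ih_i.$$

We claim that

$$\sum_{\alpha\text{ sparse}}\|D_\alpha\|^2_{L^2(Q)}\le CB^2/N.\tag{9}$$

It suffices to treat one ball $Q_1$ of $Q$, of radius $r$. On $Q_1$, the function $D_\alpha$ vanishes outside the slab $|h_\alpha|\le2\tau/N$, where $\tau=\tau_\alpha$. Consider only the groups whose slab meets $Q_1$.

Use orthonormal coordinates $(z,x')$ with $z=h_\alpha(x)$ and with $x'=0$ at the centre of $Q_1$. For large $p$, the cylinder $\{|z|\le\tau,\ |x'|\le r\}$ lies in $Q^*$. After rescaling the second coefficient,

$$f_\alpha=s_1|z|+s_2|z+\chi(x')|,$$

where $\chi$ is affine and $|\chi|\le4\tau/N$ for $|x'|\le r$. For an unpaired hyperplane, take $s_2=0$ and $\chi=0$. Put

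$$m_\alpha=|s_1+s_2|\tau+|s_2|\sup_{|x'|\le r}|\chi|.$$

Then $|D_\alpha|\le2m_\alpha$ on $Q_1$, so

$$\|D_\alpha\|^2_{L^2(Q_1)}\le C\tau_\alpha m_\alpha^2/N.\tag{10}$$

To bound $m_\alpha$, fix a large integer $M$ and use the test functions

$$\psi(x)=\tau^{-1/2}Z^{(M)}(z/\tau)\,\omega(x').$$

Here $Z\in C_c^\infty(-1,1)$ is one of two fixed functions, for which $\zeta=Z^{(M-2)}$ equals $1$ or the identity on $[-\frac12,\frac12]$. The factor $\omega$ is a fixed smooth radial bump supported in $|x'|<r$, or that bump times a coordinate.

These functions have bounded $L^2$ norms and are orthogonal to affine functions. Two integrations by parts give

$$\langle\psi,f_\alpha\rangle=2\tau^{3/2}\int\omega\,\big[s_1\zeta(0)+s_2\zeta(-\chi/\tau)\big]\,dx'.$$

The first choice of $\zeta$ detects $s_1+s_2$, and the second detects each coefficient of $s_2\chi$. One of these finitely many functions, call it $\psi_\alpha$, therefore satisfies

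$$|\langle\psi_\alpha,f_\alpha\rangle|\ge\tau_\alpha^{1/2}m_\alpha/C.\tag{11}$$

Let $h'=\beta z+v\cdot x'+c_0$, with $\beta\ge0$, be a hyperplane outside $\alpha$. We estimate $\langle\psi_\alpha,|h'|\rangle$. If $h'$ leads a group $\alpha'$ under consideration with $\tau_{\alpha'}\le\tau$, we also estimate $\langle\psi_\alpha,\psi_{\alpha'}\rangle$. By (8), $|v|+|c_0|\ge N\tau/C$. There are two cases.

- If $|v|\le\sqrt N\tau$, then $|h'|>\tau$ on the cylinder, and both inner products vanish.
- Otherwise put $\partial=\partial_z-\beta|v|^{-2}v\cdot\nabla_{x'}$. This constant vector field has length at most $2/|v|$, with $\partial z=1$ and $\partial h'=0$. Write $Z^{(M)}(z/\tau)=\tau^M\partial^M[Z(z/\tau)]$ and integrate by parts $M$ times. Only the factors $\omega$ are differentiated, so both inner products have modulus at most $Cp^2(\tau/|v|)^M\le Cp^2N^{-M/2}$.

For $M$ large enough, $\langle\psi_\alpha,f\rangle=\langle\psi_\alpha,f_\alpha\rangle+O(1/p)$, and the Gram matrix of the $\psi_\alpha$ has off-diagonal entries $O(1/p)$. Its operator norm is then bounded, so $\sum_\alpha\langle\psi_\alpha,f\rangle^2\le CB^2$. With (10) and (11), this proves (9).

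*Step 4: the cover.* Let $\mathcal V$ be spanned by the affine functions and their products with $\operatorname{sign}(\tilde h)$, $\tilde h\in\mathcal R$. Its dimension is at most $(d+1)(p+1)$. Let $Q'$ be $Q$ with the slabs $|\tilde h|\le\rho_{j^*}$, $\tilde h\in\mathcal R$, removed. Both $\mathcal V$ and $Q'$ depend only on $\mathcal R$, and $\operatorname{vol}(Q\setminus Q')\le C/N$. On $Q'$,

$$f\in\mathcal V+\sum_{\alpha\text{ sparse}}D_\alpha.$$

Select each sparse group independently with probability $N^{-1/2}$. By (9),

$$E\Big\|\sum_{\text{sparse}}D_\alpha-\sqrt N\sum_{\text{selected}}D_\alpha\Big\|^2_{L^2(Q)}\le CB^2N^{-1/2}.$$

By Markov's inequality, some selection of at most $3p/\sqrt N$ groups has squared error at most three times this bound. The function $\sqrt N\sum_{\text{selected}}f_\alpha$ has $O(p/\sqrt N)$ hinges and polynomially bounded parameters. On $Q$, it is therefore within $1/p$ of a member $f_1$ of a fixed list of $\exp(o(p))$ functions.

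Thus $f$ is within $N^{-1/5}$ of $f_1+\mathcal V$ in $L^2(Q')$. For each $\mathcal R$ and $f_1$, cover the elements of $f_1+\mathcal V$ of norm at most $B+1$ to accuracy $1/\ln^2p$. This takes $(CB\ln^2p)^{(d+1)(p+1)}=\exp(o(p\ln p))$ functions. Let $\mathcal G$ be the union of these covers, and apply Chebyshev's inequality. □

### C. Empirical cost and generalization error

*Proof of Theorem 1.* Since $J_t\ge0$ and $\bar J\ge\sigma^2$, the minimizer in Proposition 1 satisfies

$$J_t\le\sigma^2\exp(-2R)+\nu\sigma^2+o_P(1),\qquad\bar J\le2\sigma^2+\sigma^2/\nu+o_P(1).\tag{12}$$

As $\nu$ is arbitrary and $B_t\to\infty$, the upper bound follows.

For the lower bound, fix $\eta>0$. Write $o_\eta(1)$ for deterministic quantities that vanish with $\eta$. By Lemma 1(i), there is a finite union of balls $Q$ with $P(Q)>1-\eta$ such that the density of $P$ is bounded away from zero on $Q^*$. Proposition 2 then applies to $\{\Delta_\theta:\bar J(\theta)\le B_t\}$, with $p+p^\circ$ hinges. It gives a deterministic family $\mathcal G$ with $\ln|\mathcal G|\le(R+\eta)t$.

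Take a net of these parameters, and apply Lemma 1(ii) to the exceptional sets of its elements. By ergodicity, w.h.p. at most $\eta t$ regressors lie outside $Q$. Hence, w.h.p., every such $\theta$ has a $g\in\mathcal G$ and an index set $T$ with

$$|T|\ge(1-2\eta)t,\qquad\max_{k\in T}|\Delta_\theta(x_k)-g(x_k)|\le\eta,\qquad P(|\Delta_\theta-g|>\eta)\le2\eta.\tag{13}$$

Let $D=\underline\sigma^2\exp(-2R)$, and let $\phi_D$ be the centred Gaussian density of variance $D$. For fixed $g$ and $T$, successive conditioning shows that

$$\prod_{k\in T}\frac{\phi_D(e_k-g(x_k))}{q_e(e_k)}\tag{14}$$

has mean at most one. There are $\exp(o_\eta(1)t)$ possible sets $T$. So w.h.p. all the products (14) are at most $\exp((R+o_\eta(1))t)$.

Since $\ln q_e(e_k)$ is integrable, the law of large numbers gives $-t^{-1}\sum_T\ln q_e(e_k)\ge H-o_\eta(1)$, w.h.p. and uniformly in $T$. Moreover, $-\frac12\ln(2\pi D)=R-H+\frac12$. Taking logarithms in (14), we get

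$$\frac1t\sum_{k\in T}(e_k-g(x_k))^2\ge D-o_\eta(1).$$

By (13), $J_t(\theta)\ge D-o_\eta(1)$. Let $\eta\to0$. □

*Remark 3:* The constant $(d-1)/3$ in Proposition 2 is optimal. With a smaller constant, the preceding argument would contradict Proposition 1 for Gaussian noise. □

*Proof of Theorem 2.* Now $D=\sigma^2\exp(-2R)$. For the lower bound, we need only consider $\theta$ with $\bar J(\theta)\le2\sigma^2$. Let a hat over a function denote saturation to $[-M,M]$.

Since $n=0$, the regressors are independent of the noise, and those in one residue class modulo $d$ are independent of each other. Hölder's inequality and Hoeffding's lemma give, for $\vartheta\ge0$,

$$E\exp\big[\vartheta t(\|\hat g\|_t^2-\|\hat g\|_P^2)-d\vartheta^2M^4t\big]\le1.$$

Replace $g$ by $c\hat g$ in (14), and multiply by this exponential. The product still has mean at most one. The preceding proof, with (13), now gives

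$$\frac{\|e-c\hat\Delta_\theta\|_t^2-D}{2D}\ge\vartheta\big(\|\hat\Delta_\theta\|_t^2-\|\hat\Delta_\theta\|_P^2\big)-d\vartheta^2M^4-o_P(1),\tag{15}$$

uniformly in $\theta$, for fixed $c,\vartheta,M$.

Write $\hat\Delta=\hat\Delta_{\theta_t}$, and define $a>0$ by $a^2=4E[e_k^2\mathbf 1\{|e_k|>M\}]$. Saturation does not increase the error when $|e_k|\le M$, and otherwise leaves an error of at most $2|e_k|$. Thus $\|e-\hat\Delta\|_t^2\le D+a^2+o_P(1)$.

Taking $\vartheta=0$ and $c=1+a/M$ in (15) gives $\langle e-\hat\Delta,\hat\Delta\rangle_t\le aM+o_P(1)$. Expanding $\|e\|_t^2$ then yields

$$\|\hat\Delta\|_t^2\ge\sigma^2-D-a^2-2aM-o_P(1).$$

Taking $c=1$ and $\vartheta=a/M^2$ in (15) gives $\|\hat\Delta\|_P^2\ge\|\hat\Delta\|_t^2-CaM^2-o_P(1)$, with $C$ independent of $M$. Since $aM^2\to0$ as $M\to\infty$, we conclude that $\|\Delta_{\theta_t}\|_P^2\ge\sigma^2-D-o_P(1)$, as required.

For attainment, take the minimizer in Proposition 1. By (12) and Theorem 1, it has $J_t\ge D-o_P(1)$. Proposition 1 then forces $J_t+\bar J\le2\sigma^2+o_P(1)$, so $\bar J\le2\sigma^2-D+o_P(1)$. Let $\nu\to0$ sufficiently slowly and use (12). □

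*Proof of Theorem 3.* Let $\kappa>0$, and choose $\eta$ and $Q$ as above. Take a net of the set of $\theta$ with $P(|\Delta_\theta|>c)<c$. For each element of the net, the set $\{x\in Q:|\Delta_\theta(x)|>c\}$ has volume at most $Cc$.

For small enough $c\le\eta$, Lemma 1(ii) shows that, w.h.p., every such $\theta$ satisfies $|\Delta_\theta(x_k)|\le2c$ at all but $2\eta t$ indices. It follows that $J_t(\theta)\ge\sigma^2-o_\eta(1)$. For small $\eta$, the upper bound in Theorem 1 excludes all these $\theta$ from being minimizers.

Now let $\kappa=0$, so that $\Theta_t$ has a net of size $\exp(o(t))$. By Berbee's coupling lemma [16], the sequence $(y_k,x_k)$ sampled every $j$ steps can be coupled with an i.i.d. sequence of the same marginal law, each term differing from its partner with probability at most $\beta_j$.

Apply Hoeffding's inequality over the net to the losses $\min\{(y-f_\theta(x))^2,M\}$. Their expected uniform deviation from the mean is at most $M\beta_j+o(1)$ for every $j$, and hence tends to zero. Since $J_t(\hat\theta_t)\le\|e\|_t^2$ for large $t$, we obtain

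$$\int\Psi_M(\Delta_{\hat\theta_t})\,dP\le\sigma^2+o_P(1),\qquad\Psi_M(z):=E\min\{(e_k-z)^2,M\}.$$

By Dini's theorem on the extended real line, $\min\{\Psi_M(z),\sigma^2+1\}$ increases uniformly to $\sigma^2+\min\{z^2,1\}$ as $M\to\infty$. Therefore $\int\min\{\Delta_{\hat\theta_t}^2,1\}\,dP\to0$ in probability. □

## IV. CONCLUSIONS

For the systems of Section II, PEM remains consistent in measure with $o(t/\ln t)$ hinges and fails at every positive finite multiple of $t/\ln t$. The failure occurs for every such system, including bounded, finitely dependent ones, so faster mixing cannot prevent it. With Gaussian noise, the best fit among models of subpolynomial generalization error follows the distortion–rate function at rate $R=(d-1)\kappa/3$.

Three questions remain open. We have not shown that the lower bound in Theorem 1 holds without the restriction $\bar J\le B_t$. For non-Gaussian noise, the two bounds of that theorem have the same exponent but differ by the factor $\sigma^2/\underline\sigma^2$. Finally, the sharp generalization bound in Theorem 2 is proved only for $n=0$.
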